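# How Many Tokens Is a Loop Worth? Exact Black-Box Limits on Separating Chain-of-Thought from Looped Transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Xu and Sato showed that one loop of a polynomial-width Transformer can replace $\log n$ steps of Chain-of-Thought (CoT). They deduced that $\log^k n$ loops are stronger than $\log^k n$ steps if $\mathsf{TC}^{k-1}\ne\mathsf{TC}^k$. We show that relativizing and algebrizing proofs can neither enlarge this gap nor move the hypothesis to a lower level of the hierarchy. We construct an oracle relative to which the depth hierarchy is strict, yet $T$ loops decide exactly the same languages as $T\log n$ steps, for every polynomially bounded $T$. More generally, every regular polylogarithmic exchange rate of at least $\log n$ tokens per loop occurs relative to some oracle. For individual problems, we prove that a depth lower bound transfers to a CoT lower bound in a black-box way if and only if the problem has a certain self-reduction. In particular, if the word problem of $S_5$ is outside $\mathsf{TC}^0$, no black-box reduction turns this fact into an $n^{\Omega(1)}$ lower bound on its CoT length.

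## 1 Introduction

A Transformer can extend its computation by writing intermediate tokens, as in *Chain-of-Thought (CoT)* (Wei et al., 2022). It can also reapply a block to its hidden states, as in a *Looped Transformer (Looped TF)* (Dehghani et al., 2019). A CoT step passes on one token, whereas a loop passes on polynomially many bits. One therefore expects a loop to be worth a great many tokens.

What is known from depth assumptions is much weaker. At polynomial width and logarithmic precision, Xu and Sato (2025, Theorem 4.13; 2026, Theorem 3.15) proved

$$\mathsf{TC}^{k-1}\subsetneq\mathsf{TC}^k\quad\Longrightarrow\quad\mathsf{CoT}[\log^k n]\subsetneq\mathsf{LOOP}[\log^k n].\tag{1}$$

Their proof simulates $\log n$ steps by a constant number of loops, so the gap it certifies is a factor of $\log n$. This leads to our question:

<p align="center"><i>How large a gap between loops and tokens follows from a depth lower bound?</i></p>

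We answer it for black-box proofs.

- *Does a strict depth hierarchy force a gap larger than $\log n$?* → No; see Section 4.
- *Does a separation at a lower level, such as $\mathsf{TC}^0\ne\mathsf{TC}^1$, suffice in (1) when $k\ge2$?* → No; see Section 4.
- *Can a particular problem do better?* → Exactly when it is suitably self-reducible; see Section 5.

Our contributions are as follows.

- **Exchange rates between classes.** For a prescribed exchange rate we construct an oracle and determine which CoT and loop classes contain one another. The oracle is a multilinear extension, so the barrier also covers arithmetization. The lower bounds hold against nonuniform models with stochastic decoding.
- **Lower bounds for individual problems.** We give an oracle-free criterion for when a short CoT for a language can be converted, as a black box, into few loops.

These are limits on proof techniques. We do not claim that the two models are equivalent in the absence of an oracle.

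## 2 Preliminaries and Notation

### 2.1 Chain-of-Thought and Looped Transformer

We use the setting of (1). Models are nonuniform. They have constantly many layers per block, polynomial width, $O(\log n)$-bit precision, positional encodings, saturated attention and a constant vocabulary.

**Definition 2.1 (Relativized classes).** Let $A:\{0,1\}^*\to\{0,1\}$. An *oracle unit* in a feedforward network rounds a fixed list of coordinates to a bit string $z$ and returns $A(z)$. The classes $\mathsf{CoT}^A[S]$ and $\mathsf{LOOP}^A[T]$ contain the languages decided by models with oracle units in $O(S(n))$ steps and $O(T(n))$ loops, respectively. The class $\mathsf{pCoT}^A[S]$ allows stochastic decoding with success probability at least $2/3$ on every input.

Our proofs use an equivalent description by circuits. A *circuit* has unbounded fan-in threshold gates and oracle gates. Its *size* is its description length, which bounds the number of gates and every fan-in.

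An *$(r,S)$-machine* is a list of $S$ circuits of depth at most $r$. The $i$-th circuit maps $(x,y_1,\dots,y_{i-1})$ to a bit $y_i$, and the answer is $y_S$. A randomized machine also reads independent coins.

**Lemma 2.2 (Circuit form).** For every oracle $A$:

1. $\mathsf{CoT}^A[S]$ is the class decided by polynomial-size $(O(1),O(S))$-machines.
2. $\mathsf{LOOP}^A[T]$ is the class decided by polynomial-size $(O(T),1)$-machines.
3. Every language in $\mathsf{pCoT}^A[S]$ is decided with probability at least $2/3$ by polynomial-size randomized $(O(1),O(S))$-machines.

Without oracles, parts 1 and 2 are due to Li et al. (2024) and Xu and Sato (2025). Appendix A checks that they relativize. In particular, $\mathsf{TC}^k(A)=\mathsf{LOOP}^A[\log^k n]$.

**Lemma 2.3 (Block simulation; cf. Xu and Sato, 2025).** For every oracle $A$,
$$\mathsf{CoT}^A[S]\subseteq\mathsf{pCoT}^A[S]\subseteq\mathsf{LOOP}^A[1+S/\log n].$$

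*Proof.* Fix the coins. Test all candidates for the next $\lceil\log n\rceil$ bits in parallel, and select the unique candidate consistent with the step circuits. This costs constant depth per block. To remove the coins, take the majority over $O(n)$ suitably fixed coin strings (Adleman, 1978). ∎

Thus (1) holds relative to every oracle.

### 2.2 Affine Oracles

Let $f_m:\{0,1\}^m\to\{0,1\}$ be given for every $m$. The *affine oracle* of $f$ returns any requested bit of the value of the multilinear extension of $f_m$ at any point of $\mathbb F_{2^e}^{\,m}$. Aydınlıoğlu and Bach (2016) formalize the algebrization barrier of Aaronson and Wigderson (2009) as validity relative to every affine oracle. We use "algebrizing" in this sense.

We need two properties of an affine oracle:

- It provides the values of $f$ itself.
- A query of length $\ell$ returns an $\mathbb F_2$-linear functional of the truth table of a single $f_m$ with $m\le\ell$.

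### 2.3 Notation

Logarithms are binary, and we omit inessential rounding. A *budget* is a polynomially bounded function with positive integer values. A function $g$ with positive integer values is *tame* if it is nondecreasing and $g(n^2)=O(g(n))$. A tame function is at most polylogarithmic and satisfies $g(\mathrm{poly}(n))=O(g(n))$.

## 3 General Problem Setting

### 3.1 Related Work

**Table 1.** The closest results on loops, tokens and depth.

| Paper | Setting | Conclusion |
|---|---|---|
| Merrill and Sabharwal (2025) | Depth assumption | $\log n$ loops beat $\log n$ steps |
| Xu and Sato (2025, 2026) | $\mathsf{TC}^{k-1}\ne\mathsf{TC}^k$ | $\log^k n$ loops beat $\log^k n$ steps |
| Wilson (1987); Aehlig et al. (2012) | Oracle | The depth hierarchy is strict |
| **Ours**, Section 4 | Affine oracle | Strict hierarchy, and $T$ loops equal $T\log n$ steps |
| **Ours**, Section 5 | Any fixed language | Criterion for black-box CoT lower bounds |

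**Expressivity of CoT and Looped TF.** Unconditional lower bounds are known for more restricted models, including hard-attention CoT (Amiri et al., 2025) and narrow decoders without CoT (Chen et al., 2024). Zhang (2026) separates CoT from loops with small memory. Zhou and Lu (2026) trade tokens for loops when simulating Turing machines. We know of no earlier barrier to improving (1).

**Techniques.** Block simulation appears earlier in work of Williams (2005). Oracles that encode their own computations go back to Baker, Gill and Solovay (1975), and Ko (1989) combined such encoding with separation. Our locks borrow the idea of time-lock puzzles (Rivest et al., 1996).

Our inner-product encoding and closure operation are modeled on lifting (Chattopadhyay et al., 2021) and on resolution over parities (Efremenko et al., 2024). We handle nonuniformity by presampling and repeated-instance arguments (Unruh, 2007; Chung et al., 2020).

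The new ingredients are an evaluator whose access cost is proportional to the depth it evaluates, and a proof that nested use of this evaluator preserves the depth hierarchy.

### 3.2 Open Questions and Motivations

- **Classes.** An oracle that evaluates circuits makes CoT as strong as looping, but it also collapses the depth hierarchy. Known hierarchy oracles give CoT no way to simulate a wide computation. A barrier for (1) needs the simulation and the hierarchy at once.
- **Individual problems.** The assumption $\mathsf{TC}^0\ne\mathsf{NC}^1$ rules out $O(\log n)$ steps for the word problem of $S_5$, whose natural CoT has linear length. It is not evident how much more this assumption can give.

### 3.3 Our Problem Settings

**Definition 3.1 (Barrier).** An implication between statements about these classes *has no algebrizing proof* if it fails relative to some affine oracle. It then has no relativizing proof either.

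**Definition 3.2 (Black-box transfer).** A language $L$ admits an *$(S,T)$-transfer* if, for every oracle $A$,
$$L\in\mathsf{CoT}^A[S]\ \Longrightarrow\ L\in\mathsf{LOOP}^A[T].$$

A transfer derives $L\notin\mathsf{CoT}[S]$ from $L\notin\mathsf{LOOP}[T]$. Any reduction that uses the decoding step only as a subroutine gives one.

## 4 A Strict Depth Hierarchy Does Not Fix the Exchange Rate

Section 4.1 introduces the parameters, and Section 4.2 states the result. Section 4.3 constructs the oracle, and Section 4.4 analyzes it.

### 4.1 Problem Setting

A *rate* is a tame function $\rho$ with $\rho(n)\ge\log n$. It will be the number of tokens that one loop costs.

A *ceiling* is either a tame function $\kappa$ with $\kappa(n)/\log n\to\infty$, or the constant $\infty$. It will be the number of tokens that suffices for any polynomial number of loops.

### 4.2 Every Rate and Every Ceiling Occur

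**Theorem 4.1 (Exact exchange rates).** For every rate $\rho$ and ceiling $\kappa$ there is an affine oracle $A$ such that the following hold for all budgets $S,T,T'$.

- **(a)** If $T(n)\to\infty$, then $\mathsf{LOOP}^A[T]\subseteq\mathsf{CoT}^A[S]$ if and only if $\min\{T\rho,\kappa\}=O(S)$. The "if" direction holds for every $T$.
- **(b)** $\mathsf{CoT}^A[S]\subseteq\mathsf{LOOP}^A[T]$ if and only if $\min\{S,\kappa\}=O(T\log n)$.
- **(c)** $\mathsf{LOOP}^A[T]\subseteq\mathsf{LOOP}^A[T']$ if and only if $\min\{T,\kappa/\log n\}=O(T')$.

Parts (a) and (b) also hold with $\mathsf{pCoT}$ in place of $\mathsf{CoT}$.

**Corollary 4.2 (Optimality of (1)).** Each of the following holds relative to some affine oracle $A$.

1. *The gap is exactly $\log n$.* We have $\mathsf{TC}^{k-1}(A)\subsetneq\mathsf{TC}^k(A)$ for all $k\ge1$, and for every budget $T$,
$$\mathsf{LOOP}^A[T]=\mathsf{CoT}^A[T\log n]=\mathsf{pCoT}^A[T\log n].$$
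2. *The conclusion cannot be enlarged.* Given $k\ge1$ and an unbounded tame $h$, we have $\mathsf{TC}^{k-1}(A)\subsetneq\mathsf{TC}^k(A)$, and yet
$$\mathsf{CoT}^A[h(n)\log^k n]=\mathsf{LOOP}^A[\mathrm{poly}(n)].$$
3. *The hypothesis cannot be lowered.* Given $k\ge2$, we have $\mathsf{TC}^0(A)\subsetneq\dots\subsetneq\mathsf{TC}^{k-1}(A)$, and yet
$$\mathsf{CoT}^A[\log^k n]=\mathsf{LOOP}^A[\log^k n].$$

*Proof.* Take $\rho=\log n$. Take $\kappa=\infty$, $\kappa=h\log^k n$ and $\kappa=\log^k n$, respectively. ∎

**Remark.** With a polynomial vocabulary, a token carries $O(\log n)$ bits, and block simulation produces that many bits in one step. Relative to the first oracle, such a CoT therefore equals Looped TF *step for step*, although the hierarchy is infinite. Other rates give intermediate gaps. For example, $\rho=\log^3 n$ and $\kappa=\infty$ make $\Theta(T\log^3 n)$ steps necessary and sufficient for $T\to\infty$ loops.

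### 4.3 The Oracle: Evaluation Behind a Password

The oracle evaluates any circuit for a caller who presents that circuit's password. Passwords are released one bit at a time, and deeper circuits have longer passwords. CoT can therefore pay for a wide computation by writing a short string.

The construction has levels $N_j=2^{2^j}$. We start at a level beyond which $N\ge16$ and $\rho(N)\le N$. Fix a level $N=N_j$.

**Programs.** A *program* of this level is a one-output oracle circuit of size at most $N$ whose inputs are constants. A program $P$ of depth $d\ge1$ has price
$$\ell(P)=\min\{d\rho(N),\kappa(N)\}\le N^2.$$

**Locks.** A *lock* has an independent, uniformly random *secret*, divided into blocks of $W$ bits. There are three types.

| Type | One lock for each | Block width $W$ | Number of blocks |
|---|---|---|---|
| Narrow | string of length at most $N$ | $1$ | $N$ |
| Wide | string of length at most $N$ | $N$ | $N$ |
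| Program | program $P$ | $1$ | $\ell(P)$ |

The secret of a program lock is its *password*. The other two types supply the hard languages.

**Entries.** There are two kinds of entries, each with a Boolean value.

- Let $\lambda$ be a lock, let $w$ be a sequence of fewer blocks than its secret has, and let $i\le W$. If $w$ is a prefix of the secret, the entry $(\lambda,w,i)$ equals bit $i$ of the next block. Otherwise it equals $0$.
- Let $P$ be a program and $w\in\{0,1\}^{\ell(P)}$. If $w$ is the password, the entry $(P,w)$ equals the output of $P$. Otherwise it equals $0$.

Name the entries by strings of $a=N^3$ bits, using padded fields in fixed positions. Unused names have value $0$.

**Encoding.** Put $b=16a$. For $\xi\in\{0,1\}^b$, let $\mathrm{IP}(\xi)=\sum_{i\le b/2}\xi_{2i-1}\xi_{2i}\bmod2$. Independently for each name $z$, choose a uniform *codeword* $\xi_z$ subject to $\mathrm{IP}(\xi_z)$ being the value of $z$.

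The *table* of level $j$ is $f_{m_j}(z,i)=(\xi_z)_i$, where $m_j=a+\log b$. Set $f_m=0$ at all other lengths, and let $A$ be the affine oracle of $f$.

A program of level $j$ makes queries of length at most $N_j<m_j$, so it reads only tables of lower levels. Hence $A$ is well defined by induction on $j$. Any entry can be read in constant depth, by $b$ parallel queries followed by an inner product.

### 4.4 What the Oracle Permits and What It Prevents

**Proposition 4.3.** For every outcome of the construction and every budget $T$,
$$\mathsf{LOOP}^A[T]\subseteq\mathsf{CoT}^A[\min\{T\rho,\kappa\}].$$

*Proof.* Take a polynomial-size circuit of depth $d=O(T(n))$. Substituting the input $x$ gives a program $P_x$ at a level $N=\mathrm{poly}(n)$. Each bit of its description is a constant or a bit of $x$. The CoT reads and writes the password of $P_x$, one bit per step, and then reads the output entry. By tameness, $\ell(P_x)+1=O(\min\{T(n)\rho(n),\kappa(n)\})$. ∎

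For $|x|,t\le N$, let $\mathrm{Narrow}_{N,t}(x)$ be bit $t$ of the secret of the narrow lock $x$ at level $N$. Let $\mathrm{Wide}_{N,t}(x)$ be the first bit of block $t$ of the wide lock $x$.

Reading the blocks in order computes the first function in $t$ CoT steps and the second in depth $O(t)$. Both computations have size $\mathrm{poly}(N)$. The next proposition says that the evaluator gives essentially no shortcut below the ceiling.

**Proposition 4.4 (Lower bound).** For every integer $c\ge1$ there is a constant $C$ such that, with probability one, the following holds for all large $n$. Let $N$ be a level with $n\le N\le n^c$, and let $1\le r,S,t\le N$. Suppose that
$$B:=C(r\log n+S)<\kappa(n).$$
Then no randomized $(r,S)$-machine of size at most $n^c$ computes either of the following with probability at least $2/3$ on every $x\in\{0,1\}^n$:

1. $\mathrm{Narrow}_{N,t}$, if $t>B$;
2. $\mathrm{Wide}_{N,t}$, if $t>r+B/\rho(n)$.

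**Remark.** The proof is in Appendix B. As soon as a password is first touched, the analysis starts evaluating its program in the background. The evaluation finishes by the time the password is complete, so the oracle's answer is already known. Programs can unlock smaller programs, but only constantly many levels lie between $n$ and $n^c$. The encoding prevents linear queries from inspecting many entries at once.

*Proof of Theorem 4.1.* Fix an outcome that satisfies Proposition 4.4 for all $c$. Given the budgets, choose $c_0$ so that they are $O(n^{c_0})$. Let $N(n)$ be the least level that is at least $n^{c_0+1}$. This level is polynomial in $n$.

(a) Sufficiency is Proposition 4.3. If the condition fails, then $S=o(\min\{T\rho,\kappa\})$ along an infinite set of lengths. The language given by $\mathrm{Wide}_{N(n),T(n)}$ lies in $\mathsf{LOOP}^A[T]$. For a randomized $(O(1),O(S))$-machine, along that set we have
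$$B=O(\log n+S)<\kappa,\qquad r+B/\rho=O(1)+o(T)<T$$
for large $n$. So the language is not in $\mathsf{pCoT}^A[S]$.

(b) Lemma 2.3 gives depth $O(1+S/\log n)$. If $\kappa$ is finite, applying Proposition 4.3 and then Lemma 2.3 again gives depth $O(\kappa/\log n)$. Choosing the shallower circuit at each length proves sufficiency.

If the condition fails, then $T\log n=o(\min\{S,\kappa\})$ along an infinite set. The language given by $\mathrm{Narrow}_{N(n),S(n)}$ lies in $\mathsf{CoT}^A[S]$. An $(O(T),1)$-machine has $B=O(T\log n)<\min\{S,\kappa\}$ for large $n$ in that set, so it cannot decide this language.

(c) Sufficiency follows as in (b). For necessity, the inclusion implies $\mathsf{CoT}^A[T\log n]\subseteq\mathsf{LOOP}^A[T']$, and (b) applies. ∎

## 5 Black-Box CoT Lower Bounds Require Self-Reducibility

The hard languages of Section 4 depend on the oracle. We now fix an ordinary language, such as a word problem, and determine which transfers it admits.

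### 5.1 Problem Setting

We use a weighted form of self-reducibility by circuits (cf. Allender and Koucký, 2010). A call to the language is charged the depth that block simulation would spend on it.

**Definition 5.1 (Weighted self-reducibility).** Consider polynomial-size threshold circuits for $L$ that may contain gates computing $L$. In the circuit for length $n$, an ordinary gate has weight $1$, and an $L$-gate with $m$ inputs has weight $1+S(m)/\log n$. The language is *$(S,T)$-self-reducible* if it has such circuits in which every path has total weight $O(T(n))$.

If $S=O(T\log n)$, a single $L$-gate suffices. This is the case used in (1).

### 5.2 A Characterization of Transfers

**Theorem 5.2.** For every language $L$ and all budgets $S,T$, the language $L$ admits an $(S,T)$-transfer if and only if it is $(S,T)$-self-reducible.

The proof is in Appendix C.

**Corollary 5.3.** Let $L$ belong to $\mathsf{NL}$ or $\oplus\mathsf L$, let $T$ be at most polylogarithmic, and let $\varepsilon>0$. If $L\notin\mathsf{LOOP}[T]$, then there is an oracle $A$ with
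$$L\in\mathsf{CoT}^A[n^\varepsilon]\setminus\mathsf{LOOP}^A[T].$$

*Proof.* Otherwise $L$ is $(n^\varepsilon,T)$-self-reducible. Every $L$-gate then has fan-in $m$ with $m^\varepsilon=O(T\log n)$, so $m$ is polylogarithmic in $n$.

We replace these gates using a standard construction. On $m$-bit inputs, $L$ is an entry of any sufficiently high power of its configuration matrix, with an absorbing accepting state. The power is taken over the Boolean semiring or over $\mathbb F_2$. The dimension $D$ and the required exponent are polynomial in $m$, and each matrix entry depends on at most one input bit.

Put $p=\lceil\sqrt{\log n}\rceil$. An entry of the $p$-th power of such a matrix is an OR, or a parity, of $D^{p-1}=n^{o(1)}$ conjunctions. Constantly many such stages reach the required exponent. So each $L$-gate has a constant-depth threshold circuit of size $\mathrm{poly}(n)$. This gives $L\in\mathsf{LOOP}[T]$, a contradiction. ∎

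**Instance Examples.** The corollary covers graph connectivity, solvability of linear systems over $\mathbb F_2$ (Buntrock et al., 1992), and the $\mathsf{NC}^1$-complete word problem of $S_5$ (Barrington, 1989).

Theorem 5.2 also describes smaller improvements. The word problem admits a $(\log^2 n,1)$-transfer exactly when it reduces, in constant depth and polynomial size, to its own instances of length $2^{O(\sqrt{\log n})}$. The usual block decomposition reaches only length $n^\delta$ for constant $\delta>0$.

## 6 Conclusion

The factor $\log n$ in the Xu–Sato separation is all that relativizing or algebrizing arguments extract from a strict depth hierarchy. For a fixed problem, a stronger black-box transfer exists exactly when a weighted self-reduction does.

Larger gaps require other hypotheses or other methods. Time–space hypotheses are one source, since a short CoT can be simulated in polynomial time and small space (Merrill and Sabharwal, 2024). Restricting the width is another, since our simulation passes a whole circuit to the oracle. We leave open whether Theorem 5.2 remains true when only affine oracles are allowed.

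## Appendix A. Proof of Lemma 2.2

Attention and feedforward layers of polynomial width and logarithmic precision have constant-depth, polynomial-size threshold circuits (Merrill and Sabharwal, 2023; Li et al., 2024). Oracle units become oracle gates. Sampling a token amounts to comparing random bits with finite-precision cumulative probabilities. This converts each model into the stated machine.

Conversely, let each position use its positional encoding to write its bit in a private coordinate. One uniform attention head averages these vectors. Each averaged coordinate is zero or at least inverse polynomial, so rescaling and clipping recovers all the bits at the last position. On Boolean inputs, a threshold gate is a difference of two ReLUs, and an oracle gate is an oracle unit.

For CoT, constantly many layers evaluate all the step circuits, and the positional encoding selects the current one. For Looped TF, keep one coordinate per gate, and in each loop recompute every gate from the current coordinates. After $d$ updates, all gates of depth at most $d$ are correct. ∎

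## Appendix B. Proof of Proposition 4.4

Fix $c$, a large $n$, a machine, and a target function $F$ as in the proposition. Write $N=N_{j_0}$, and let $J\ge j_0$ be least with $N_J\ge n^c$. The machine reads no table above level $J$.

Call the levels $j_0,\dots,J$ *active*, and let $\nu$ be their number. Since $n\le N_{j_0}\le N_J\le n^{2c}$, the number $\nu$ is bounded in terms of $c$. All implicit constants below depend only on $c$. We condition throughout on all secrets and tables below level $j_0$.

### B.1 Partial Information About the Oracle

A *state* records the following for each active level $j$:

- a prefix of every secret, consisting of whole blocks and possibly empty;
- a space $V_j$ of linear functionals of the table, with their values;
- a set $X_j$ of *exposed* names, with their codewords.

View a functional as a vector with $b$ coordinates per name. Let $V^X$ be the image of $V$ after deleting the coordinates of the names in $X$. The pair $(V,X)$ is *spread* if, for every set $Y$ of names outside $X$,
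$$\dim\{v\in V^X:\ v\text{ is supported on }Y\}\le b|Y|/4.$$

A state is *settled* if two conditions hold at every active level $j$. First, $(V_j,X_j)$ is spread. Second, the value of each exposed entry is determined by the level-$j$ prefixes and the data recorded at lower levels.

**Lemma B.1.** Conditioned on a settled state of positive probability, the joint distribution of the unrevealed secret bits at active levels is pointwise within a factor $1\pm2^{-N^2}$ of uniform.

*Proof.* Every Fourier coefficient of $(-1)^{\mathrm{IP}}$ has absolute value $2^{-b/2}$. Hence, for nonzero $v\in\mathbb F_2^b$, uniform $\xi$, and either value $\beta$,
$$\left|\mathbb E\big[(-1)^{\langle v,\xi\rangle}\mid\mathrm{IP}(\xi)=\beta\big]\right|\le\frac{2^{-b/2}}{1-2^{-b/2}}\le2^{1-b/2}.\tag{2}$$

Fix all active secrets consistently with the recorded prefixes. Fix a level $j$ and any lower tables consistent with the state. All entry values at level $j$ are now fixed, and its codewords are independent.

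Since the state is settled, the exposed entries have the same values for all these choices. The probability of their recorded codewords is therefore the same too.

Given those codewords, the remaining data at level $j$ prescribe a value for each functional in $V_j^{X_j}$. This is a consistent linear system determined by the state. By Fourier expansion and (2), it is satisfied with probability $2^{-\dim V_j^{X_j}}(1\pm\eta_j)$, where
$$\eta_j\le\sum_{y\ge1}2^{ay}\,2^{by/4}\,2^{(1-b/2)y}=\sum_{y\ge1}2^{(1-3a)y}\le2^{-2a}.$$
Here $2^{ay}$ bounds the number of supports with $y$ names, and spreadness bounds the number of vectors on each support.

Thus the level-$j$ data have probability $p_j(1\pm2^{-2N_j^3})$, where $p_j$ depends only on the state. Multiply over the levels in increasing order. Given any consistent secrets, the state has probability $(1\pm2^{2-2N^3})\prod_jp_j$. Bayes' rule finishes the proof. ∎

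### B.2 Answering Queries While Staying Settled

We define a procedure $\mathrm{Serve}(j,Q)$ that answers a batch $Q$ of queries to levels at most $j$. It belongs only to the analysis, so its running time is irrelevant. Each active level has a counter $G_j$.

If $j<j_0$, the answers are already known. Otherwise the procedure takes five steps.

1. **Close.** Let $V'$ be the span of $V_j$ and the level-$j$ queries in $Q$. Start with $X'=X_j$. While $(V',X')$ is not spread, add the first violating set $Y$ to $X'$. Nothing is revealed in this step.

2. **Probe.** For every entry named in $X'\setminus X_j$, compare its string $w$ with the secret of its lock. Reveal that secret through the first block that differs from $w$. If none differs, reveal through the block following $w$, or to the end. A program is *started* when its first password bit is revealed. Add to $G_j$ the largest number of bits newly revealed in any one password.

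3. **Evaluate.** For each positive multiple of $\rho(N_j)$ that $G_j$ has just reached or passed, perform one *background round*. Such a round advances every started, unfinished level-$j$ program by one layer. It answers all their queries with one call to $\mathrm{Serve}(j-1,\cdot)$. If a program with a fully revealed password remains unfinished, perform *extra* background rounds until no such program remains.

4. **Record.** The values of all entries in $X'$ are now determined. Reveal their codewords and the values of the functionals in $V'$. Set $(V_j,X_j)=(V',X')$.

5. **Descend.** Answer the remaining queries of $Q$ with one call to $\mathrm{Serve}(j-1,\cdot)$.

By induction on $j$, the state is settled at the start of every Probe step and on return. Indeed, Step 2 only extends prefixes, Step 3 changes only lower levels, and Step 4 records a spread pair whose entry values are determined.

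Every choice of what to reveal depends only on data already revealed. So conditioning on the history of the procedure is the same as conditioning on the recorded state, and Lemma B.1 applies.

**Size of the state.** Put $R=n^{c+1}$. Every history considered below starts from the empty state and submits at most $(R+1)n^c$ queries at the top level. Let $Q_j$ count all queries ever passed to $\mathrm{Serve}(j,\cdot)$.

Adding a query raises $\dim V_j^{X_j}$ by at most one. Adding a violating set $Y$ lowers it by more than $b|Y|/4\ge|Y|$. Hence $|X_j|\le Q_j$.

At most $|X_j|$ programs are started at level $j$, and each makes at most $N_j$ queries. Thus $Q_{j-1}\le(1+N_j)Q_j$. Since $\nu$ is bounded, every set $X_j$ or $X'$ has size at most $q=n^{O(1)}$.

### B.3 Shallow Circuits Make Little Progress

A settled state is *idle* if every started program is finished. To *run* a circuit, reset the counters to zero and make one call to $\mathrm{Serve}(J,\cdot)$ per layer.

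Put $K=S+\lceil\log(5(\nu+2))\rceil$, and define
$$M_J=r,\qquad B_j=M_j+2\big(M_j\log(8q)+K\big),\qquad M_{j-1}=M_j+\lfloor B_j/\rho(n)\rfloor.$$
We have $\rho(n)\ge\log n$ and $\log q=O(\log n)$. Downward induction therefore gives $M_j=O(r+K/\log n)$ and $B_j=O(r\log n+K)$. Choose the constant $C$ of the proposition so that
$$\sum_{j=j_0}^JB_j\le B.$$

**Lemma B.2.** Run a circuit of depth at most $r$, with at most $n^c$ oracle gates, from an idle state. Except with probability $(\nu+1)2^{-K}$, every level-$j_0$ lock of the target type gains fewer than $t$ revealed blocks.

*Proof.* Fix a level and a type of lock, with block width $W$. Let $\Delta_i$ be the largest gain, in blocks, among these locks in the $i$-th Probe step at that level. Set $\Delta_i=0$ if that step does not occur.

To gain more than $g$ blocks, one of at most $q$ entries must match $g$ previously unrevealed blocks. By Lemma B.1,
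$$\Pr[\Delta_i>g\mid\text{history}]\le2q\,2^{-gW}\qquad(g=0,1,2,\dots).$$
Consequently,
$$\mathbb E\big[2^{W(\Delta_i-1)/2}\mid\text{history}\big]\le1+2q\sum_{g\ge0}2^{-gW/2}\le8q.$$
Iterating this bound and applying Markov's inequality gives, for every fixed $M$,
$$\Pr\Big[\sum_{i\le M}\Delta_i>M+\frac{2(M\log(8q)+K)}{W}\Big]\le2^{-K}.\tag{3}$$

Apply (3) with $M=M_j$ to the program locks at each active level $j$. Apply it once more, with $M=M_{j_0}$, to the target type at level $j_0$. Assume that none of these $\nu+1$ exceptional events occurs.

We claim that level $j$ receives at most $M_j$ calls. This is clear for $j=J$. If it holds for $j$, then throughout the run
$$G_j\le B_j<\kappa(n)\le\kappa(N_j).$$

It follows that no extra round occurs at level $j$. The initial state was idle, so any started, unfinished program was started during this run. Suppose its password becomes fully revealed. Its price is then at most $G_j<\kappa(N_j)$, and so equals $d\rho(N_j)$, where $d$ is its depth. Since just before the program started, $G_j$ has grown by at least $d\rho(N_j)$. The program therefore receives $d$ ordinary background rounds and finishes.

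Hence level $j-1$ receives at most $M_j+\lfloor B_j/\rho(N_j)\rfloor\le M_{j-1}$ calls. This proves the claim.

For a narrow target, (3) now bounds the gain by $B_{j_0}\le B<t$. For a wide target, $W=N\ge\rho(n)$, so the gain is at most
$$M_{j_0}+\frac{B_{j_0}}{N}\le r+\frac1{\rho(n)}\sum_{j=j_0}^JB_j\le r+\frac B{\rho(n)}<t.\qquad∎$$

### B.4 From Shallow Circuits to Machines

**Lemma B.3.** Condition on an idle state in which nothing of the target lock of $x$ has been revealed. Then the machine outputs $F(x)$ with probability at most $3/5$.

*Proof.* Fix the machine's coins. For $\tau\in\{0,1\}^S$, let $E_\tau$ be the event that it writes $\tau$. This event is determined by evaluating the $S$ step circuits in parallel, with the prefixes of $\tau$ hardwired. That computation has depth at most $r$.

Run it from the given state. Except with probability $(\nu+1)2^{-K}$, block $t$ of the target lock remains unrevealed, by Lemma B.2. In that case, Lemma B.1 shows that $(-1)^{F(x)}$ has conditional mean at most $2^{-N^2}$ in absolute value. Since $K\le N^2$ for large $n$,
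$$\left|\mathbb E\big[\mathbf 1_{E_\tau}(-1)^{F(x)}\big]\right|\le(\nu+2)2^{-K}.$$

The events $E_\tau$ partition the probability space, and the answer on $E_\tau$ is $\tau_S$. The correlation of the answer with $F(x)$ is thus at most $2^S(\nu+2)2^{-K}\le1/5$. The success probability is at most $(1+1/5)/2$. Now average over the coins. ∎

### B.5 Handling Nonuniformity

Start from the empty state, and repeat the following $R$ times.

1. Choose the first $x\in\{0,1\}^n$ whose target lock is untouched. One exists because $q+R<2^n$.
2. Run the machine on $x$ with fresh coins, answering its queries through $\mathrm{Serve}$.
3. Reveal the whole secret of the target lock of $x$.
4. Finish all started programs by background rounds, from level $J$ downward.

Each repetition ends in an idle state. That state and the coins determine whether the answer was right. By Lemma B.3, all $R$ answers are right with probability at most $(3/5)^R$.

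Call an outcome of the construction *favorable* if the machine succeeds with probability at least $2/3$ on every input of length $n$. For a favorable outcome, all $R$ answers are right with probability at least $(2/3)^R$ over the coins. Therefore
$$\Pr[\text{favorable}]\le(9/10)^{n^{c+1}}.$$

This bound holds for every fixing of the lower levels, so it holds unconditionally. There are fewer than $2^{n^c+1}$ machines and polynomially many choices of the other parameters. The resulting union bound is summable in $n$, and the Borel–Cantelli lemma proves Proposition 4.4. ∎

## Appendix C. Proof of Theorem 5.2

### C.1 Self-Reducibility Gives a Transfer

Suppose that $L$ is $(S,T)$-self-reducible and $L\in\mathsf{CoT}^A[S]$. Replace each $L$-gate of fan-in $m$ by a simulation of the CoT for length $m$, using blocks of $\lceil\log n\rceil$ steps. The replacement has size $\mathrm{poly}(n)$ and depth $O(1+S(m)/\log n)$. The total depth is $O(T(n))$.

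### C.2 A Transfer Gives Self-Reducibility

**The oracle.** Give every string $u$ an independent uniform password $s_u\in\{0,1\}^{S(|u|)}$. Encode pairs $\langle u,w\rangle$ by doubling the bits of $u$ and appending $01w$. This encoding can be decoded in constant depth. We call $u$ the *label* of the query.

On $\langle u,w\rangle$, the oracle $A$ returns the next bit of $s_u$ if $w$ is a proper prefix of $s_u$. It returns $L(u)$ if $w=s_u$, and $0$ in all other cases.

For every outcome, $L\in\mathsf{CoT}^A[S]$. The transfer gives $L\in\mathsf{LOOP}^A[T]$ for every outcome. By countable additivity, there are an integer $c$ and a number $\delta>0$ such that, with probability at least $\delta$, the language has oracle circuits of size at most $n^c$ and depth at most $cT(n)$ for all $n\ge2$.

Fix a large $n$. Some single such circuit $D$ is correct on all inputs with probability at least $\delta2^{-n^c-1}$.

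**Fixing polynomially many passwords.** We claim that there are a set $U$ of at most $n^{2c+1}$ labels and values for their passwords such that, conditioned on these values,
$$\Pr[D^A(x)=L(x)]\ge0.9\qquad\text{for every }x\in\{0,1\}^n.\tag{4}$$

Suppose not, and repeat the following $n^{c+1}$ times. Choose an input that violates (4) under the current conditioning. Run $D$ on it, and reveal the full password of every label queried.

Each run reveals at most $n^c$ passwords, and the others remain independent and uniform. So all runs succeed with probability at most $0.9^{n^{c+1}}<\delta2^{-n^c-1}$, a contradiction. Fix $U$ and its passwords as in (4).

**The other passwords open slowly.** Put $g=\lceil\log(10n^c)\rceil$. Run $D$ layer by layer. For a query $\langle u,w\rangle$ with $u\notin U$, reveal $s_u$ through the first bit that differs from $w$. If none differs, reveal through the bit following $w$, or to the end. The revealed prefixes determine all answers.

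Relative to the start of its layer, a query reveals more than $g$ new bits with probability at most $2^{-g}$. With probability at least $0.9$, no query does so.

On this event, suppose a gate in layer $i'$ presents the full password of some $u\notin U$. Then $u$ was first queried in a layer $i\le i'$ satisfying
$$(i'-i+1)\,g\ \ge\ S(|u|).\tag{5}$$

**Removing the oracle.** A run involves at most $n^c$ labels. Its distribution is therefore unchanged if the passwords outside $U$ are only $n^c$-wise independent.

Generate them by evaluating a random polynomial of degree less than $n^c$ over $\mathbb F_{2^e}$ and truncating the value. Choose $e=\mathrm{poly}(n)$, of the form $2\cdot3^l$, large enough to encode all relevant labels and passwords. In these fields, products of polynomially many elements have constant-depth, polynomial-size threshold circuits (Healy and Viola, 2006). Hence the map $u\mapsto s_u$ has such circuits too.

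Now build a circuit $D'$. Hardwire $s_u$ and $L(u)$ for all $u\in U$. To every oracle gate of $D$, attach one $L$-gate of each fan-in $m\le n^c$. It receives the label of the query if that label has length $m$, and zeros otherwise.

Replace an oracle gate in layer $i'$ by a constant-depth circuit that computes $s_u$ and compares it with $w$. This settles the answer unless $w=s_u$ and $u\notin U$. In that case, the circuit looks for a query with the same label in a layer $i\le i'$ satisfying (5). It returns the output of the attached $L$-gate of fan-in $|u|$, or $0$ if there is no such query.

Thus an $L$-gate of fan-in $m$ attached in layer $i$ is wired only to layers $i'\ge i$ with $(i'-i+1)g\ge S(m)$. Delete the $L$-gates that have no outgoing wires. The circuit is acyclic, because attached gates depend on the queries of their layer and not on its answers.

Whenever (5) holds for all presented passwords outside $U$, the circuit $D'$ agrees with $D^A$ layer by layer. By (4), it computes $L(x)$ with probability at least $0.8$ for every $x$.

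**Weighted depth.** We show by induction that all paths to the outputs of layer $i'$ have weight at most $\gamma i'$, for a large constant $\gamma$. Ordinary processing adds constant weight per layer. A path that enters layer $i'$ through an $L$-gate attached in layer $i$ has weight at most
$$\gamma(i-1)+O(1)+\frac{S(m)}{\log n}\ \le\ \gamma(i-1)+O(1)+(i'-i+1)\frac g{\log n}\ \le\ \gamma i',$$
because $g=O(\log n)$. So $D'$ has polynomial size and weighted depth $O(T(n))$.

Finally, take the majority of $O(n)$ independent copies of $D'$. Its error on each input is below $2^{-n}$, so some fixed choice of the polynomials is correct on all inputs. The finitely many small lengths are handled by lookup tables. This is the required $(S,T)$-self-reduction. ∎
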